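\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short Proofs for Grouped Cox Regression via\\ Two Softplus Levels and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large Cox models can be fitted by stochastic gradients on a softplus surrogate
in which neighboring risk sets share a normalizer. Iashchinskaia and Gladin
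proved that this method has mean-square error $O((\log T/T)^{4/5})$ after $T$
steps. Their result combines convergence theorems for general LogSumExp
objectives with a compression theorem for risk sets. We give shorter,
self-contained proofs of these theorems and of the resulting rate, for the same
algorithm and step sizes. The constants in the theorems are unchanged or
improved. Gradient noise is controlled by comparing the surrogate at two levels,
$\rho$ and $6\rho$. The last-iterate bound needs only the growth of a function
of one variable. For Cox regression, a single total-variation estimate gives
both the gradient and the Hessian comparison.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Cox regression \citep{cox1972}, every observed failure contributes the
logarithm of a sum over the subjects who remain under observation. On a large
data set one would like to sample these sums, but a sampled sum inside a
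logarithm produces a biased gradient.

The difficulty is common to all LogSumExp objectives. \citet{gladin2025} address
it with a softplus surrogate, which has an accuracy parameter $\rho$ and one
auxiliary shift for each logarithm. \citet{ig2026}, cited below as IG, prove that
projected stochastic gradient descent on this surrogate has an $O(T^{-1/2})$
averaged rate, and an $O(\log T/T)$ last-iterate rate under strong convexity.
They also show that nearby Cox risk sets can share a shift at a second-order cost
in the gradient. Balancing the two errors gives their main result, the
mean-square rate $O((\log T/T)^{4/5})$.

This paper derives that whole chain from four elementary lemmas. The first
records the properties of a single optimal shift. The other three carry the
simplifications:
\begin{itemize}
 \item \emph{Noise.} The squared derivative of softplus is bounded by the
 difference between two softplus functions. The value bound for the surrogate,
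 which is needed anyway, therefore also bounds the gradient noise.
 Co-coercivity, Bregman divergences and the noise at the optimum are not used,
 and the Cox sampler needs no separate noise lemma.
 \item \emph{Growth.} We measure each shift from its optimal value at the
 \emph{current} parameter. The surrogate gap then splits exactly into a profile
 gap and $K$ scalar gaps. This replaces the samplewise secant estimate and the
 joint restricted-secant inequality of IG.
 \item \emph{Compression.} We compare two probability distributions on the
 subjects and read off both derivatives from their distance. This replaces the
 gradient and Hessian oscillation bounds, the exponential interpolation, and the
 separate derivative comparisons for grouping and for softplus.
\end{itemize}

The algorithm and the theorems are due to IG; the contribution here is the
proof. Section~\ref{sec:optimization} states the optimization results and
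Section~\ref{sec:cox} the Cox results. Each carries the same number as in IG and
implies the statement given there. The appendix proves all of them without
invoking any result of IG or of \citet{gladin2025}.

\section{Related work}
\label{sec:related}

\paragraph{Grouped Cox objectives.}
The only earlier proof of these theorems that we know is that of IG, and we keep
several of its ideas. IG explain the second-order grouping error as a product of
two first-order changes, compare neighboring normalizers through the mass of the
departing subjects, and treat the profile Hessian as a weighted variance. The
closing steps are also theirs: the comparison of minimizers, the count of groups
and the statistical transfer. We take the product at the level of measures,
after subtracting a common minorant. That subtraction is the classical device of
Doeblin and \citet{dobrushin1956} for contracting Markov kernels.

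\paragraph{LogSumExp optimization.}
\citet{gladin2025} prove the value and shift bounds that we rederive, in a
slightly weaker form, in \eqref{eq:value}. Their Proposition~2.4(i) shows that
the surrogate decreases in $\rho$; our noise estimate rests on a quantitative
form of this monotonicity. Other guarantees of order $T^{-1/2}$ for such
objectives, with constants of a different kind, are given by \citet{wei2026} and
listed by \citet[Table~35]{tyurin2026}.

The last step of the optimization argument is standard. \citet{grimmer2019}
analyzes projected stochastic gradients whose second moment is at most an affine
function of the objective gap, with and without quadratic growth, and IG use the
same recursion. Controlling the third derivative of softplus by the second is an
idea of \citet{bach2010}.

\section{Stochastic optimization of the softplus surrogate}
\label{sec:optimization}

Let $\Theta\subset\R^d$ be compact and convex, let $p_1,\dots,p_K>0$ sum to one,
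and let $\E_k$ denote expectation over a sample $\xi$ from the $k$th of $K$
distributions. The target is
\[
 J(\theta)=R(\theta)+\sum_kp_k\log\E_ke^{L_k(\xi,\theta)}.
\]
The functions $R$ and $L_k(\xi,\cdot)$ are convex and differentiable, with
$|L_k|\le B$ and $\norm{\nabla L_k}\le G$ on $\Theta$. Put
\[
 \bar\kappa=\max_k\sup_{\theta\in\Theta}
 \frac{\E_ke^{2L_k(\xi,\theta)}}{(\E_ke^{L_k(\xi,\theta)})^2}\ge1 .
\]
For $0<\rho<1$ and $h_\rho(a)=\rho^{-1}\log(1+\rho e^a)$, the surrogate and its
profile are
\begin{equation}
 G_\rho(\theta,s)=R(\theta)+\sum_kp_k
 \{s_k-1+\E_kh_\rho(L_k(\xi,\theta)-s_k)\},
 \qquad J_\rho(\theta)=\min_{s\in\R^K}G_\rho(\theta,s).
 \label{eq:surrogate}
\end{equation}
Since $h_\rho$ is convex and increasing, $G_\rho$ is convex in $z=(\theta,s)$.

The method works on $\mathcal Z=\Theta\times[-B-1,B]^K$ with the norm
$\norm z_P^2=z^\top Pz$, where $P=\operatorname{diag}(I_d,p_1,\dots,p_K)$. Each
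step draws a uniform index $k$ and a fresh sample $\xi$ from the $k$th
distribution, and forms
\[
 w=h_\rho'(L_k(\xi,\theta)-s_k),\qquad
 g=\bigl(\widehat r+Kp_kw\nabla L_k(\xi,\theta),\;Kp_k(1-w)e_k\bigr).
\]
Here $e_k$ is the $k$th unit vector, and $\widehat r=\widehat r(\theta,k,\xi)$
satisfies $\E\widehat r=\nabla R(\theta)$ and $\E\norm{\widehat r}^2\le G_R^2$.
IG take $\widehat r=\nabla R(\theta)$; allowing it to be random will cover the
Cox sampler too. Thus $\E g=\nabla G_\rho(z)$. From any $z_1\in\mathcal Z$, the
iterates are
\begin{equation}
 z_{t+1}=\arg\min_{z\in\mathcal Z}
 \Bigl\{\eta\ip{g_t}{z}+\tfrac12\norm{z-z_t}_P^2\Bigr\}.
 \label{eq:update}
\end{equation}
Write $z_\rho=(\theta_\rho,s_\rho)$ for a minimizer of $G_\rho$ on $\mathcal Z$,
and fix constants
\[
 C\ge\tfrac K4(G^2+1),\qquad
 V=2G_R^2+2K+8K\bar\kappa(G^2+1),\qquad
 D^2=\operatorname{diam}(\Theta)^2+(2B+1)^2.
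\]
The constant $C$ of IG adds bounds on second derivatives to $K(G^2+1)/4$, so it
is admissible.

\begin{theorem}
\label{thm:convex}
If $T\ge64\bar\kappa^2$, $\rho=T^{-1/2}$ and $\eta=(4C\sqrt T)^{-1}$, then
$\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$ obeys
\[
 \E[J(\bar\theta_T)-\min_\Theta J]
 \le\frac{4CD^2}{\sqrt T}+\frac V{2C\sqrt T}+\frac{8\bar\kappa}{7\sqrt T}.
\]
\end{theorem}

\begin{theorem}
\label{thm:strong}
Let $\rho\bar\kappa\le1/8$, let $J_\rho$ be $\gamma$-strongly convex, and take
\begin{equation}
 0<\mu\le\Bigl\{\frac{2(1+G^2)}\gamma+16B+8\Bigr\}^{-1}.
 \label{eq:mu}
\end{equation}
Every step size $0<\eta\le\min\{\rho/(4C),1/\mu\}$ gives
\begin{equation}
 \E\norm{z_{T+1}-z_\rho}_P^2\le e^{-\mu\eta T}D^2+\frac{2\eta V}\mu .
 \label{eq:last}
\end{equation}
If these hypotheses hold with $T\ge2$, $\rho=8C\log T/(\mu T)$ and
$\eta=\rho/(4C)$, then
\begin{equation}
 \E\norm{\theta_{T+1}-\theta_\rho}^2\le\frac{D^2}{T^2}+\frac{4V\log T}{\mu^2T}.
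 \label{eq:scheduled}
\end{equation}
\end{theorem}

The value of $\mu$ in IG has $1+2G^2$ in place of $1+G^2$ and therefore satisfies
\eqref{eq:mu}.

The idea behind both theorems is visible in the identity
\[
 h_\rho(a)-h_{2\rho}(a)=-\frac1{2\rho}\log(1-\rho^2w^2)\ge\frac\rho2w^2,
 \qquad w=h_\rho'(a).
\]
It bounds the second moment of $w$ by a multiple of $(G_\rho-G_{2\rho})/\rho$.
Since $G_{2\rho}\ge J-O(\rho\bar\kappa)$, the numerator is at most the
optimality gap plus $O(\rho\bar\kappa)$. Appendix~\ref{app:generic} uses $6\rho$
in place of $2\rho$ in order to allow the step size of IG.

\section{Cox regression with shared normalizers}
\label{sec:cox}

\subsection{Objective and grouping}

\paragraph{Full objective.}
There are $N$ subjects with observed times $y_j$ and covariates $x_j$, and a set
$\mathcal E$ of $m\ge1$ failures. Failure $i$ has risk set
$\mathcal R_i=\{j:y_j\ge y_i\}$, of size $n_i$. The coefficient $\beta$ ranges
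over a compact convex set $\mathcal B$, and $\norm{x_j}\le X$ and
$|\beta^\top x_j|\le M$ throughout. For $\lambda\ge0$, put
\[
 R(\beta)=\frac\lambda2\norm\beta^2-\frac1m\sum_{i\in\mathcal E}\beta^\top x_i,
 \qquad
 a_i(\beta)=\log\Bigl(\frac1{n_i}\sum_{j\in\mathcal R_i}e^{\beta^\top x_j}\Bigr),
 \qquad
 \mathcal L=R+\frac1m\sum_{i\in\mathcal E}a_i .
\]

\paragraph{Groups and updates.}
Given $\delta>0$, scan the failures in time order and cut them greedily into
maximal blocks $\mathcal I_1,\dots,\mathcal I_K$ on which
$\max n_i/\min n_i\le1+\delta$. Set $r_\delta=\delta/(1+\delta)$ and
$p_k=|\mathcal I_k|/m$. A sample from group $k$ is a pair $\xi=(i,j)$, with $i$
uniform in $\mathcal I_k$ and then $j$ uniform in $\mathcal R_i$. The Cox
algorithm of IG is \eqref{eq:update} with
\begin{equation}
 \Theta=\mathcal B,\qquad L_k(\xi,\beta)=\beta^\top x_j,\qquad
 \widehat r=\lambda\beta-Kp_kx_i,\qquad B=M,\qquad G=X.
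 \label{eq:dictionary}
\end{equation}
We write $\mathcal L_{\rho,\delta}$ for the corresponding profile $J_\rho$. Let
$\beta^\star$ and $\beta_{\rho,\delta}$ be minimizers of $\mathcal L$ and
$\mathcal L_{\rho,\delta}$ on $\mathcal B$.

\subsection{Gradient and curvature bounds}

For a nonempty set $S$ of subjects, let
$A_\beta(S)=|S|^{-1}\sum_{j\in S}e^{\beta^\top x_j}$. With $q\in(0,1)$ fixed, the
two data constants of IG are
\[
 \kappa=\sup_{\beta\in\mathcal B}\max_{i\in\mathcal E}
 \frac{A_{2\beta}(\mathcal R_i)}{A_\beta(\mathcal R_i)^2},
 \qquad
 L_q=1\vee\sup_{\beta\in\mathcal B}
 \max_{\substack{u,v\in\mathcal E,\ \mathcal R_v\subsetneq\mathcal R_u\\ n_v\ge qn_u}}
 \frac{A_\beta(\mathcal R_u\setminus\mathcal R_v)}{A_\beta(\mathcal R_u)},
\]
where $L_q=1$ if no pair qualifies.

\begin{theorem}
\label{thm:compression}
Let $r_\delta\le1-q$, $L_qr_\delta\le1/2$ and $\rho\kappa<1/2$. At every
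$\beta\in\mathcal B$,
\begin{align}
 \norm{\nabla\mathcal L_{\rho,\delta}(\beta)-\nabla\mathcal L(\beta)}
 &\le X\{L_q^2r_\delta^2+4\rho\kappa\},
 \label{eq:gradient}\\
 \nabla^2\mathcal L_{\rho,\delta}(\beta)
 &\succeq\nabla^2\mathcal L(\beta)-X^2\{2L_q^2r_\delta^2+16\rho\kappa\}I.
 \label{eq:hessian}
\end{align}
If also $\nabla^2\mathcal L\succeq\nu I$, with $\nu>0$, on the segment from
$\beta^\star$ to $\beta_{\rho,\delta}$, then
\begin{equation}
 \norm{\beta_{\rho,\delta}-\beta^\star}
 \le\frac X\nu\{L_q^2r_\delta^2+4\rho\kappa\}.
 \label{eq:minimizer}
\end{equation}
\end{theorem}

IG require $\rho\kappa\le1/9$ and have $5/2$ and $20$ where \eqref{eq:hessian}
has $2$ and $16$. In our proof, the quantity in braces in \eqref{eq:gradient}
bounds the $\ell_1$ distance between two distributions on the subjects.
Integrating a linear function against them gives \eqref{eq:gradient}, and
integrating a square gives \eqref{eq:hessian}; see Appendix~\ref{app:cox}.

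\subsection{End-to-end rate}

\begin{corollary}
\label{cor:rate}
Let $\nabla^2\mathcal L\succeq\nu I$ on $\mathcal B$ with $\nu>0$, and let
$n_i\ge cN$ for all $i\in\mathcal E$, with $c\in(0,1)$. For a horizon $T$, form
$K_T$ groups with $\delta_T=(\log T/T)^{1/5}$ and use
\[
 \rho_T=\frac{8C\log T}{\mu T},\qquad \eta_T=\frac{2\log T}{\mu T},
\]
where $C=\lambda+K_T(X^2+1)/4$ and $\mu=\{4(1+2X^2)/\nu+16M+8\}^{-1}$. As
$T\to\infty$ with the problem constants fixed, $K_T=O((T/\log T)^{1/5})$ and,
given the data,
\[
 \E\norm{\beta_{T+1}-\beta^\star}^2=O\bigl((\log T/T)^{4/5}\bigr).
\]
For interior $\beta^\star$, the same rate holds for
$\E[\mathcal L(\beta_{T+1})-\mathcal L(\beta^\star)]$.
\end{corollary}

\subsection{Statistical efficiency}

Now let the data be random and $N\to\infty$, with $\lambda=0$ and with
$\mathcal B$, $X$ and $q$ fixed. Write $\widehat\beta_N$ and
$\widehat\beta_N^{\rho,\delta}$ for the two minimizers, and index the other
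quantities by $N$.

\begin{theorem}
\label{thm:statistics}
Let $\sqrt N(\widehat\beta_N-\beta_0)\Rightarrow
\mathcal N(0,\mathcal I(\beta_0)^{-1})$ with $\mathcal I(\beta_0)\succ0$. Fix a
convex neighborhood $U\subset\mathcal B$ of $\beta_0$ and $\nu_0>0$. Suppose
that, with probability approaching one, $U$ contains both minimizers and
$\nabla^2\mathcal L_N\succeq\nu_0I$ on $U$. If
\begin{equation}
 \sqrt N\{L_{q,N}^2\delta_N^2+\rho_N\kappa_N\}\xrightarrow{p}0,
 \label{eq:statistical}
\end{equation}
then $\sqrt N(\widehat\beta_N^{\rho,\delta}-\widehat\beta_N)\xrightarrow{p}0$,
and the two estimators have the same normal limit. When $L_{q,N}$ and $\kappa_N$
are $O_p(1)$, condition \eqref{eq:statistical} holds for
$\delta_N=N^{-1/4}/\ell_N$ and $\rho_N=N^{-1/2}/\ell_N$ with any
$\ell_N\to\infty$. If moreover $\min_in_i\ge cN$ with probability approaching one
and $\ell_N=o(N^{3/4})$, then $K_N=O_p(N^{1/4}\ell_N)=o_p(N)$.
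\end{theorem}

\section{Limitations and conclusion}

The four main-text theorems of IG and their end-to-end rate follow from four
short lemmas. Table~\ref{tab:comparison} shows which auxiliary results these
replace.

\begin{table}[ht]
\centering\small
\caption{Auxiliary results in the two proofs.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Step & IG & This paper\\
\midrule
Optimal shift & Proposition A.1 (by citation), Lemma B.4 & Lemma~\ref{lem:shift}\\
Gradient noise & Lemmas A.2 and B.7 & Lemma~\ref{lem:noise}\\
Growth in the joint variable & Lemmas A.3 and A.4 & Lemma~\ref{lem:growth}\\
Grouping & Lemmas B.1 and B.3, Proposition B.2 & Lemma~\ref{lem:group}\\
\bottomrule
\end{tabular}
\end{table}

The exponents of the rates are unchanged, and the boundedness and curvature
assumptions remain. Our intermediate finite-time Cox bound \eqref{eq:finite} has
the form of the one in the appendix of IG, but its noise constant and smallness
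threshold differ by numerical factors. We do not repeat their Corollary~3.3,
which converts \eqref{eq:scheduled} into an objective bound by smoothness.

\subsection*{AI use statement}
An AI system produced this paper, including the proofs. They have not been
refereed or formally verified.

\appendix

\section{Generic LogSumExp optimization}
\label{app:generic}

We treat one normalizer, then the noise and the growth of the surrogate, and
finally deduce Theorems~\ref{thm:convex} and~\ref{thm:strong}. Throughout,
\begin{equation}
 h_\rho'(a)=\frac1{\rho+e^{-a}}\in(0,1/\rho),\qquad
 h_\rho''=h_\rho'(1-\rho h_\rho'),\qquad
 |(\log h_\rho'')'|=|1-2\rho h_\rho'|\le1 .
 \label{eq:softplus}
\end{equation}
The losses and their gradients are bounded, so derivatives pass under
expectations.

\subsection{The optimal shift}

\begin{lemma}
\label{lem:shift}
Let $L$ be a bounded random variable, $F=\log\E e^L$ and $W=e^{L-F}$. Suppose
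$\E W^2\le\bar\kappa<1/\rho$. Then $\phi(s)=s-1+\E h_\rho(L-s)$ has a unique
minimizer $s_*$, characterized by $\E w=1$ for $w=h_\rho'(L-s_*)$, and
\begin{gather}
 F+\log(1-\rho\bar\kappa)\le s_*\le\phi(s_*)\le F,
 \label{eq:value}\\
 \E w^2\le\bar\kappa,\qquad \E|W-w|\le2\rho\bar\kappa .
 \label{eq:weights}
\end{gather}
\end{lemma}

\begin{proof}
As $\E W=1$, we have $\bar\kappa\ge1$ and $\rho<1$. The derivative
$\phi'(s)=1-\E h_\rho'(L-s)$ increases strictly from $1-1/\rho<0$ to $1$, which
gives the first claim. With $b=e^{s_*-F}$, the definition of $w$ can be written
in either of the forms
\[
 W/w=b+\rho W,\qquad w/W=(1-\rho w)/b .
\]
Both $w$ and $W$ have mean one, so Cauchy--Schwarz gives $\E[W^2/w]\ge1$ and
$\E[w^2/W]\ge1$. These two inequalities read
\[
 1-\rho\E W^2\le b\le1-\rho\E w^2 .
\]
Hence $s_*\ge F+\log(1-\rho\bar\kappa)$, $\E w^2\le\bar\kappa$ and $b\le1$. From
$x/(1+x)\le\log(1+x)\le x$ we get $h_\rho'(a)\le h_\rho(a)\le e^a$, and so
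$s_*\le\phi(s_*)\le\phi(F)\le F$. Finally, $W-w=w(b-1+\rho W)\le\rho wW$ and
$W-w$ has mean zero. Therefore
$\E|W-w|=2\E(W-w)_+\le2\rho\E[wW]\le2\rho\bar\kappa$.
\end{proof}

Applying \eqref{eq:value} to each group gives
\begin{equation}
 J+\log(1-\rho\bar\kappa)\le J_\rho\le J
 \qquad\text{whenever }\rho\bar\kappa<1 .
 \label{eq:sandwich}
\end{equation}
For the rest of this appendix let $\rho\bar\kappa\le1/8$. By \eqref{eq:value},
the vector $s(\theta)$ of optimal shifts lies in $[-B-1,B]^K$. Thus $\theta_\rho$
minimizes $J_\rho$, $s_\rho=s(\theta_\rho)$, and
$G_\rho(z_\rho)=\min J_\rho\le\min J$. Write
\[
 \Delta(z)=G_\rho(z)-G_\rho(z_\rho).
\]

\subsection{Gradient noise from two softplus levels}

\begin{lemma}
\label{lem:noise}
At every $z\in\mathcal Z$, $\;\E\norm g_{P^{-1}}^2\le(4C/\rho)\Delta(z)+2V$.
\end{lemma}

\begin{proof}
We first check that, on all of $\R$,
\begin{equation}
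 \tfrac43\rho\,(h_\rho')^2\le h_\rho-h_{6\rho}.
 \label{eq:two-levels}
\end{equation}
Both sides vanish at $-\infty$. With $w=h_\rho'$ and $\sigma=\rho w$ we have
$h_{6\rho}'=w/(1+5\sigma)$, so the two sides have derivatives
$\frac83\sigma w(1-\sigma)$ and $5\sigma w/(1+5\sigma)$. The first is the smaller
because $(1-\sigma)(1+5\sigma)\le9/5<15/8$.

Let $S=\sum_kp_k\E_kw^2$, with the weights evaluated at $z$. Since
$6\rho\bar\kappa\le3/4$ and $-\log(1-x)\le2x$ on $[0,3/4]$, inequality
\eqref{eq:sandwich} at level $6\rho$ gives
$G_{6\rho}(z)\ge J(\theta)-12\rho\bar\kappa\ge G_\rho(z_\rho)-12\rho\bar\kappa$.
Averaging \eqref{eq:two-levels} now yields
\[
 \tfrac43\rho S\le G_\rho(z)-G_{6\rho}(z)\le\Delta(z)+12\rho\bar\kappa .
\]
In the definition of $g$, use
$\norm{a+b}^2\le4\norm a^2+\frac43\norm b^2$, $(1-w)^2\le1+w^2$ and
$p_k^2\le p_k$ to obtain
\begin{align*}
 \E\norm g_{P^{-1}}^2
 &\le4G_R^2+\tfrac43KG^2S+K(1+S)\\
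 &\le4G_R^2+K+K(G^2+1)\Bigl\{\frac{\Delta(z)}\rho+12\bar\kappa\Bigr\}
 \le\frac{4C}\rho\Delta(z)+2V. \qedhere
\end{align*}
\end{proof}

\subsection{Growth of the joint surrogate}

\begin{lemma}
\label{lem:growth}
If $J_\rho$ is $\gamma$-strongly convex and $\mu$ satisfies \eqref{eq:mu}, then
$\Delta(z)\ge\mu\norm{z-z_\rho}_P^2$ on $\mathcal Z$.
\end{lemma}

\begin{proof}
Fix $z=(\theta,s)$ and put $u=\theta-\theta_\rho$, $v=s-s(\theta)$ and
$\tau=2B+1$, so that $|v_k|\le\tau$. Let $\phi_k$ be the function of
Lemma~\ref{lem:shift} for $L=L_k(\xi,\theta)$. At its minimizer,
$\phi_k''=1-\rho\E_kw^2\ge7/8$. By the last part of \eqref{eq:softplus},
$\phi_k''\ge7/(8e)>1/4$ within distance one of the minimizer. Convexity then
gives
\[
 \phi_k(s_k)-\min\phi_k
 \ge\tau\bigl\{\phi_k(s_k(\theta)+v_k/\tau)-\min\phi_k\bigr\}
 \ge\frac{v_k^2}{8\tau}.
\]
Consequently
\[
 \Delta(z)=J_\rho(\theta)-J_\rho(\theta_\rho)
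 +\sum_kp_k\{\phi_k(s_k)-\min\phi_k\}
 \ge\frac\gamma2\norm u^2+\frac1{8\tau}\sum_kp_kv_k^2 .
\]
Moving from $\theta_\rho$ to $\theta$ changes each loss by at most $G\norm u$. As
$h_\rho'$ is strictly increasing, the root $s_k(\theta)$ of
$\E_kh_\rho'(L_k-s_k)=1$ moves by at most the same amount. Writing
$z-z_\rho=(u,s(\theta)-s(\theta_\rho))+(0,v)$ and using Cauchy--Schwarz,
\[
 \norm{z-z_\rho}_P^2
 \le\Bigl\{\sqrt{1+G^2}\,\norm u+\Bigl(\sum_kp_kv_k^2\Bigr)^{1/2}\Bigr\}^2
 \le\Bigl\{\frac{2(1+G^2)}\gamma+8\tau\Bigr\}\Delta(z). \qedhere
\]
\end{proof}

\subsection{Convergence bounds}

The point $z_{t+1}$ is the $P$-projection of $z_t-\eta P^{-1}g_t$ onto
$\mathcal Z$, and $\ip{\nabla G_\rho(z_t)}{z_t-z_\rho}\ge\Delta(z_t)$ by
convexity. Let $d_t=\E\norm{z_t-z_\rho}_P^2$, so that $d_1\le D^2$. For
$\eta\le\rho/(4C)$, Lemma~\ref{lem:noise} gives
\begin{equation}
 d_{t+1}\le d_t-2\eta\E\Delta(z_t)+\eta^2\E\norm{g_t}_{P^{-1}}^2
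 \le d_t-\eta\E\Delta(z_t)+2\eta^2V .
 \label{eq:recursion}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Here $\rho\bar\kappa\le1/8$ and $\eta=\rho/(4C)$. Summing \eqref{eq:recursion},
\[
 \frac1T\sum_{t=1}^T\E\Delta(z_t)\le\frac{D^2}{\eta T}+2\eta V
 =\frac{4CD^2}{\sqrt T}+\frac V{2C\sqrt T}.
\]
By \eqref{eq:sandwich},
$J(\theta_t)-\min J\le\Delta(z_t)-\log(1-\rho\bar\kappa)
\le\Delta(z_t)+8\rho\bar\kappa/7$. Average over $t$ and use the convexity of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Lemma~\ref{lem:growth} turns \eqref{eq:recursion} into
$d_{t+1}\le(1-\mu\eta)d_t+2\eta^2V$, with $0\le1-\mu\eta<1$. Iterating gives
\eqref{eq:last}, and substituting $\eta=2\log T/(\mu T)$ gives
\eqref{eq:scheduled}.
\end{proof}

\section{Cox regression}
\label{app:cox}

We prove one estimate for distributions on the subjects, and then deduce
Theorem~\ref{thm:compression} and Corollary~\ref{cor:rate}.

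\subsection{Grouping in total variation}

Fix $\beta\in\mathcal B$ and a group $k$, and let $\avg_i$ denote the uniform
average over $i\in\mathcal I_k$. Put $A_i=e^{a_i(\beta)}$, $\bar A=\avg_iA_i$ and
\[
 Q_i(j)=\frac{e^{\beta^\top x_j}\mathbf 1\{j\in\mathcal R_i\}}{n_iA_i},\qquad
 \pi(j)=\avg_i\frac{\mathbf 1\{j\in\mathcal R_i\}}{n_i},\qquad
 W(j)=\frac{e^{\beta^\top x_j}}{\bar A}.
\]
Under $Q_i$, the covariate has mean $\nabla a_i$ and covariance $\nabla^2a_i$.
The sampled subject has law $\pi$, and $W$ is the normalized weight of
Lemma~\ref{lem:shift}. We compare the two distributions
\[
 \bar Q=\avg_iQ_i\qquad\text{and}\qquad \pi W=\avg_i\,(A_i/\bar A)\,Q_i .
\]

\begin{lemma}
\label{lem:group}
If $r_\delta\le1-q$ and $\alpha:=L_qr_\delta\le1/2$, then $\E_kW^2\le2\kappa$ and
$\norm{\pi W-\bar Q}_1\le\alpha^2$.
\end{lemma}

\begin{proof}
Take $u,v$ in the group with $\mathcal R_v\subseteq\mathcal R_u$. Then
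$n_v/n_u\ge1-r_\delta\ge q$, and the definition of $L_q$ gives
$Q_u(\mathcal R_u\setminus\mathcal R_v)\le L_q(1-n_v/n_u)\le\alpha$. Thus
$A_v/A_u=Q_u(\mathcal R_v)/(n_v/n_u)$ is a ratio of two numbers in
$[1-\alpha,1]$, and
\[
 \frac{\max_iA_i}{\min_iA_i}\le\frac1{1-\alpha}\le1+2\alpha\le2 .
\]
It follows that $\E_kW^2\le\kappa\avg_iA_i^2/\bar A^2\le2\kappa$. Since a mean
absolute deviation is at most half the range, it also follows that
$\avg_i|A_i/\bar A-1|\le\alpha$.

Now let $u$ and $v$ be the first and last failures of the group, and let $Q_0$ be
the restriction of $Q_u$ to $\mathcal R_v$, without renormalization. Its mass is
at least $1-\alpha$, and $Q_i\ge Q_0$ because
$\mathcal R_v\subseteq\mathcal R_i\subseteq\mathcal R_u$. Hence
$\norm{Q_i-Q_0}_1\le\alpha$. The numbers $A_i/\bar A-1$ average to zero, so
\[
 \norm{\pi W-\bar Q}_1
 =\bigl\lVert\avg_i\,(A_i/\bar A-1)(Q_i-Q_0)\bigr\rVert_1\le\alpha^2 . \qedhere
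\]
\end{proof}

\subsection{Gradient, curvature and minimizer comparison}

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
Let $\psi_k(\beta)=\min_s\{s-1+\E_kh_\rho(\beta^\top x_j-s)\}$. Then
$\mathcal L_{\rho,\delta}-\mathcal L=\sum_kp_k(\psi_k-\avg_ia_i)$, so it suffices
to compare derivatives within one group. Let $w$ be the weight at the optimal
shift. By Lemma~\ref{lem:group}, and Lemma~\ref{lem:shift} with $2\kappa$ in
place of $\bar\kappa$, the measure $\pi w$ is a probability distribution,
$\E_kw^2\le2\kappa$, and
\begin{equation}
 \norm{\pi w-\bar Q}_1\le\varepsilon:=L_q^2r_\delta^2+4\rho\kappa .
 \label{eq:tv}
\end{equation}

Since $h_\rho''>0$, the implicit function theorem applied to $\E_kw=1$ shows that
the optimal shift is smooth in $\beta$. Its gradient $x_*$ solves
$\E_k[w(1-\rho w)(x_j-x_*)]=0$. Thus $x_*$ is a weighted mean of covariates,
$\norm{x_*}\le X$, and the chain rule gives
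\[
 \nabla\psi_k=\E_k[wx_j],\qquad
 \nabla^2\psi_k=\E_k\bigl[w(1-\rho w)(x_j-x_*)(x_j-x_*)^\top\bigr].
\]

The vectors $\nabla\psi_k$ and $\avg_i\nabla a_i$ are the means of $x_j$ under
$\pi w$ and $\bar Q$, so \eqref{eq:tv} gives \eqref{eq:gradient}. For a unit
vector $v$, put $f(j)=\ip v{x_j-x_*}^2$, which satisfies $|f-2X^2|\le2X^2$. A
variance is at most the second moment about any point, so by \eqref{eq:tv},
\begin{align*}
 \avg_iv^\top\nabla^2a_i\,v
 &\le\sum_j\bar Q(j)f(j)\le\E_k[wf]+2X^2\varepsilon\\
 &=v^\top\nabla^2\psi_k\,v+\rho\E_k[w^2f]+2X^2\varepsilon
 \le v^\top\nabla^2\psi_k\,v+X^2(8\rho\kappa+2\varepsilon).
\end{align*}
This gives \eqref{eq:hessian}.

Finally, let $u=\beta_{\rho,\delta}-\beta^\star$. Optimality on $\mathcal B$
gives $\ip{\nabla\mathcal L_{\rho,\delta}(\beta_{\rho,\delta})}u\le0
\le\ip{\nabla\mathcal L(\beta^\star)}u$. Therefore
\[
 \nu\norm u^2
 \le\ip{\nabla\mathcal L(\beta_{\rho,\delta})-\nabla\mathcal L(\beta^\star)}u
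 \le\ip{\nabla\mathcal L(\beta_{\rho,\delta})
        -\nabla\mathcal L_{\rho,\delta}(\beta_{\rho,\delta})}u
 \le X\varepsilon\norm u,
\]
and \eqref{eq:minimizer} follows.
\end{proof}

\subsection{End-to-end rate}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The first risk-set sizes of successive groups lie in $[cN,N]$ and, by maximality,
drop by a factor greater than $1+\delta$. Hence
\begin{equation}
 K\le1+\frac{\log(1/c)}{\log(1+\delta)} .
 \label{eq:count}
\end{equation}
Thus $K_T=O(\delta_T^{-1})$. Since $\log T/T=\delta_T^5$, we also have
$\rho_T=O(\delta_T^4)$. For large $T$, Theorem~\ref{thm:compression} therefore
applies, $\mathcal L_{\rho_T,\delta_T}$ is $\nu/2$-strongly convex by
\eqref{eq:hessian}, and Lemma~\ref{lem:group} gives $\bar\kappa\le2\kappa$ and
$\rho_T\bar\kappa\le1/8$.

The estimator $\widehat r$ in \eqref{eq:dictionary} is unbiased for $\nabla R$,
and one may take
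$G_R^2=2\lambda^2\sup_{\mathcal B}\norm\beta^2+2K_TX^2$. Hence
$V=O(\delta_T^{-1})$. The stated $C$ and $\mu$ are admissible in
Theorem~\ref{thm:strong} with $\gamma=\nu/2$, and $\eta_T=\rho_T/(4C)\le1/\mu$.
Combining \eqref{eq:scheduled} with \eqref{eq:minimizer},
\begin{equation}
 \E\norm{\beta_{T+1}-\beta^\star}^2
 \le\frac{2D^2}{T^2}+\frac{8V\log T}{\mu^2T}
 +\frac{2X^2}{\nu^2}\bigl(L_q^2r_{\delta_T}^2+4\rho_T\kappa\bigr)^2
 =O(\delta_T^4).
 \label{eq:finite}
\end{equation}
An interior $\beta^\star$ is stationary, and
$\nabla^2\mathcal L\preceq(\lambda+X^2)I$. The objective gap is then at most
$(\lambda+X^2)/2$ times the squared distance.
\end{proof}

\section{Statistical consequence}

The deduction from the compression theorem is that of IG and is included for
completeness.

\begin{proof}[Proof of Theorem~\ref{thm:statistics}]
By \eqref{eq:statistical} and $L_{q,N}\ge1$, all hypotheses of
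Theorem~\ref{thm:compression} hold with $\nu=\nu_0$ on an event whose probability
tends to one. Since $r_\delta\le\delta$, inequality \eqref{eq:minimizer} gives
$\sqrt N(\widehat\beta_N^{\rho,\delta}-\widehat\beta_N)\xrightarrow{p}0$, and
Slutsky's theorem gives the common limit. For the stated schedules, the left side
of \eqref{eq:statistical} is $O_p(\ell_N^{-2}+\ell_N^{-1})$, and
\eqref{eq:count} gives the bound on $K_N$.
\end{proof}

\end{document}
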